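# Beyond Two Labels: Guarantees for the Fixed Points of Convergent Message Passing in MAP Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergent message passing algorithms for MAP inference, such as TRW-S, MPLP and min-sum diffusion, perform block coordinate ascent on the dual of a linear programming (LP) relaxation, and they can stop short of its optimum. Their fixed points are known to be optimal for two labels and for submodular potentials. We characterize all families of pairwise potentials that have no suboptimal fixed points, and we determine the loss for the standard potentials outside these families. For the Potts model with $k$ labels, every fixed point can be rounded to a labeling within a factor $k-1$ of its dual bound, and this factor is tight. This answers a question of Dlask and Werner. The worst-case factor is $\Theta(k^2/M^2)$ for the linear potential truncated at $M\ge2$, and it can be infinite for the truncated quadratic. Finally, on a Potts instance that is $(k-1,3)$-perturbation stable, every fixed point identifies the MAP solution, and $k-1$ cannot be lowered.

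## 1 Introduction

We consider MAP inference in a pairwise graphical model with labels $[k]=\{1,\dots,k\}$. On a graph $G=(V,E)$ with oriented edges, the task is

$$\underset{x:V\to[k]}{\text{minimize}}\quad Q(x)=\sum_{u\in V}c_u(x_u)+\sum_{e=(u,v)\in E}w_e\,\phi_e(x_u,x_v).$$

The $c_u$ are node costs, the $w_e>0$ are edge weights, and the $\phi_e:[k]^2\to\mathbb R$ are potentials. The Potts model has $\phi_e(i,j)=\mathbb 1[i\ne j]$.

Large instances are commonly handled by *convergent message passing*: TRW-S (Kolmogorov, 2006), MPLP (Globerson and Jaakkola, 2008), or min-sum diffusion (see Werner, 2007). These algorithms raise a dual bound of the local LP relaxation one block of variables at a time. The dual is not smooth, so they can stall below the LP optimum, and theorems about the LP do not transfer to them. Stalling is known to be harmless for two labels (Kolmogorov and Wainwright, 2005) and for submodular potentials (see Werner, 2007). It can be harmful with three labels (Kolmogorov, 2006).

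*For which potentials does every fixed point solve the LP?*

The potentials used in computer vision mostly fall outside the two known classes, yet the fixed points found there are usually very good (Kappes et al., 2015). Dlask and Werner (2020) ask whether some practically interesting class of LPs, not solvable by known combinatorial methods such as max-flow, is solved by block coordinate methods either exactly or within a constant factor.

*When a fixed point is suboptimal, how bad can it be?*

We answer the first question for every family of pairwise potentials, and the second for the standard ones. The table gives the worst-case ratio between the MAP value and the bound at a fixed point, for nonnegative node costs. Only its first row was known.

| Potential | Worst-case ratio |
|---|---|
| Nonnegative submodular | $1$ |
| Potts | exactly $k-1$ |
| Truncated linear, $2\le M\le k-1$ | $\Theta(k^2/M^2)$ |
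| Truncated quadratic, $3\le M\le k/2-1$ | $\infty$ |
| $\ell_1$ distance on a two-dimensional label grid | $\infty$ |

The Potts LP is as hard as general linear programming (Průša and Werner, 2017). For fixed $k$, the second row therefore gives a constant-factor class of the kind that Dlask and Werner ask for.

**Technical contributions.**

- In Section 4, we show that a family of potentials has no suboptimal fixed points in exactly two cases. Either one order of the labels makes each potential submodular or supermodular, or the model is a two-label model in disguise.
- In Section 5, we round any Potts fixed point to a $(k-1)$-approximation and give a matching example. We also show that TRW-S, started from zero messages, can lose a factor $k/4$.
- In Section 6, we prove matching bounds for truncated linear potentials, and we establish the last two rows of the table.
- In Section 7, we find how much perturbation stability makes every Potts fixed point exact. The threshold is sharp in one stability parameter, and tight up to a constant factor in the other when $k\ge5$.

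Our results concern the quality of fixed points. We make no claim about the time needed to approach one.

## 2 Related work

**Fixed points of message passing.** Kolmogorov (2006) and Werner (2007) describe fixed points by local consistency conditions. Voráček and Werner (2024) prove that diffusion converges to a fixed point. Optimality is known for two labels (Kolmogorov and Wainwright, 2005) and for submodular potentials (Werner, 2007; Cooper et al., 2010). Dlask and Werner (2020) give a further class of LPs that coordinate methods solve, and note that all their examples reduce to max-flow. We know of no earlier converse to these results, and of no approximation guarantee for fixed points on multi-label Potts or truncated models.

**Rounding and stability.** The local LP can be rounded within a constant factor for Potts and truncated linear potentials (Kleinberg and Tardos, 2002; Chekuri et al., 2001). Those arguments start from an optimal primal solution, which a fixed point does not provide. Perturbation stability is due to Bilu and Linial (2012). Building on Angelidakis et al. (2017), Lang et al. (2018) prove that the LP is tight on $(2,1)$-stable Potts instances. Lang et al. (2021) weaken this assumption by averaging over random expansion moves of the MAP solution, and they use an additive margin to bound Hamming error. Section 7 uses both of these techniques.

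**Constraint languages.** The power of arc consistency is captured by an instance whose variables are sets of labels (Feder and Vardi, 1998; Dalmau and Pearson, 1999). Kolmogorov et al. (2015) characterize when the LP itself is tight. Section 4 applies the set construction to a different gap, the one between fixed points and the LP.

## 3 Preliminaries

Write $\mathrm{OPT}=\min_xQ(x)$. The *local LP* minimizes

$$\sum_u\langle c_u,\mu_u\rangle+\sum_{e=(u,v)}w_e\,W_{\phi_e}(\mu_u,\mu_v)$$

over distributions $\mu_u$ on $[k]$. Here $W_\phi(\mu,\nu)$ is the least expected value of $\phi$ under a coupling of $\mu$ and $\nu$. For the Potts potential it is the total variation distance. We denote the optimal value by $\mathrm{LP}$.

*Messages* are functions $a_e,b_e:[k]\to\mathbb R$, one pair for each edge. They define

$$\sigma_u=\sum_{e=(u,\cdot)}w_ea_e+\sum_{e=(\cdot,u)}w_eb_e,\qquad h_u=c_u+\sigma_u,\qquad r_e(i,j)=\phi_e(i,j)-a_e(i)-b_e(j).$$

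Replacing $(c,\phi)$ by $(h,r)$ changes neither $Q$ nor the LP objective. Hence the *dual bound* $D=\sum_u\min h_u+\sum_ew_e\min r_e$ satisfies $D\le\mathrm{LP}\le\mathrm{OPT}$. Adding a constant to $a_e$ does not change $D$, so we assume $\min r_e=0$.

**Definition 3.1 (Link).** Suppose $a(i)+b(j)\le\phi(i,j)$ for all $i,j$, and call $(i,j)$ *tight* if equality holds. The pair $(a,b)$ *links* a nonempty set $S\subseteq[k]$ to a nonempty set $T\subseteq[k]$ if every $i\in S$ is tight with some $j\in T$, and every $j\in T$ is tight with some $i\in S$.

**Definition 3.2 (Stationary point).** A *stationary point* consists of messages and nonempty sets $S_u\subseteq\arg\min h_u$ such that $(a_e,b_e)$ links $S_u$ to $S_v$ for every edge $e=(u,v)$.

This is the usual arc consistency condition. Every fixed point of TRW-S, MPLP or diffusion gives a stationary point with the same bound. Conversely, none of these algorithms raises the bound when started at a stationary point. Appendix A recalls the correspondence.

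At a stationary point, any distributions $\mu_u$ supported on $S_u$ satisfy

$$D=\sum_u\langle c_u,\mu_u\rangle+\sum_{e=(u,v)}w_e\big(\langle a_e,\mu_u\rangle+\langle b_e,\mu_v\rangle\big).\tag{1}$$

**Claim 3.3.** *If $\phi_e$ is a metric, we may assume that $(a_e,b_e)=(f_e,-f_e)$ with $f_e$ being $1$-Lipschitz for $\phi_e$. This changes neither $D$ nor the sets $S_u$.*

In this case we say that $f_e$ links $S_u$ to $S_v$.

Our lower bounds are built from links. To *forbid* a label at $u$ is to give it a finite cost so large that it does not minimize $h_u$ and has no mass in any LP optimum.

**Claim 3.4.** *(i) Take a multigraph, possibly with loops, together with sets $S_u$ and a link from $S_u$ to $S_v$ on each edge $(u,v)$. Put $c_u=\max_{S_u}\sigma_u-\sigma_u$ on $S_u$ and forbid all other labels. Then $c\ge0$, and the links form a stationary point with $D=\sum_u\max_{S_u}\sigma_u$.*

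*(ii) Any multigraph instance with a stationary point lifts to one on a simple graph, with $D$ and $\mathrm{LP}$ multiplied by the same factor. If a labeling is the unique LP optimum, then so is its lift.*

Both claims are proved in Appendix A.

**Definition 3.5 (Worst-case ratio).** For $\phi\ge0$, let $\rho(\phi)$ be the least $\rho\ge1$ such that $\mathrm{OPT}\le\rho D$ at every stationary point of every instance with $c\ge0$ and all $\phi_e=\phi$. If there is no such number, $\rho(\phi)=\infty$.

All our lower bounds on $\rho$ hold with $\mathrm{LP}$ in place of $\mathrm{OPT}$, so they are not integrality gaps.

## 4 Potentials without suboptimal fixed points

Let $\Gamma$ be any set of real functions on $[k]^2$. Call $\Gamma$ *benign* if $D=\mathrm{LP}$ at every stationary point of every instance with potentials in $\Gamma$. Given an order of the labels, $\phi$ is *submodular* if $\phi(i,j)+\phi(i',j')\le\phi(i,j')+\phi(i',j)$ whenever $i\le i'$ and $j\le j'$. It is *supermodular* if $-\phi$ is submodular.

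**Theorem 4.1 (Classification).** *$\Gamma$ is benign if and only if one of the following holds.*

*(A) There is a total order of $[k]$ under which each $\phi\in\Gamma$ is submodular or supermodular.*

*(B) There are $\chi_1,\chi_2:[k]\to\{0,1\}$ such that each $\phi\in\Gamma$ has the form*
$$\phi(i,j)=\lambda\,\chi_m(i)\chi_n(j)+\xi(i)+\xi'(j)$$
*for some $m,n\in\{1,2\}$, $\lambda\in\mathbb R$ and functions $\xi,\xi'$.*

*Proof (sketch).* Being benign is equivalent to having one distribution $\mu_S$ on each set $S$ such that linked sets can always be coupled along tight pairs. Links into two-element sets then force every three labels to have a "middle" one, common to all row and column differences of the potentials. This places the labels on a line or on the corners of a square. ∎

Appendix B has the full proof. Sufficiency extends the known arguments for the two-label and submodular cases. The main content is necessity.

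In both cases the LP reduces to a minimum cut. Under (A), take two copies of each node and reverse the label order on the second. Keep submodular edges within each copy and let supermodular edges cross. This doubles the LP value and gives a submodular instance, which is a cut problem (Schlesinger and Flach, 2006). Under (B), splitting each node into two bits gives a two-label model, which satisfies (A). Thus no family of pairwise potentials lets message passing solve exactly an LP that max-flow cannot, and we turn to approximation.

## 5 Approximation ratio for the Potts model

A stationary point offers only a set of tied labels at each node. We break the ties consistently, as in min-wise hashing (Broder, 1997) and the rounding of Kleinberg and Tardos (2002). Draw one uniformly random order of $[k]$, and let $y_u$ be the first element of $S_u$.

**Theorem 5.1 (Potts fixed points are $(k-1)$-approximate).** *Let $k\ge2$ and $c\ge0$. At every stationary point of a Potts instance, $\mathbb E\,Q(y)\le(k-1)D$. Some stationary point has $\mathrm{LP}=(k-1)D>0$. Hence the worst-case ratio is exactly $k-1$.*

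*Proof (sketch).* Apply (1) with $\mu_u$ uniform on $S_u$. If $S_u\neq S_v$, the link forces $f_e$ to use its whole range. The edge's term in (1) is then at least $w_e\Pr[y_u\ne y_v]/\min(|S_u|,|S_v|)$. ∎

The proof allows $k-1$ to be replaced by $\max_u|S_u|$, so a fixed point with only small ties is good for any $k$. A loss linear in $k$ can nevertheless occur from the default initialization.

**Proposition 5.2.** *For even $k\ge4$, there is a Potts instance with $c\ge0$ and $\mathrm{LP}\ge k/2$, and a node order, on which TRW-S started from zero messages reaches a fixed point with bound $2$ after one forward and one backward pass.*

Appendix C proves both statements.

## 6 Truncated potentials

The truncated linear potential $\min(|i-j|,M)$, with integer $M$, is the Potts potential at $M=1$ and is submodular at $M=k-1$. Its ratio rises from linear to quadratic in $k$ at $M=2$ before it decays.

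**Theorem 6.1.** *Let $\phi(i,j)=\min(|i-j|,M)$ with $2\le M\le k-1$, and let $c\ge0$. At every stationary point, the labeling $y_u=\max S_u$ satisfies $Q(y)\le49(k/M)^2D$. For $k\ge6$,*
$$\rho(\phi)\ge\frac{(\lfloor k/3\rfloor-1)^2}{2M^2}.$$
*Hence $\rho(\phi)=\Theta(k^2/M^2)$.*

*Proof (sketch).* Interpolate $f_e$ linearly from $S_u$ and from $S_v$. The link makes the first interpolant dominate the second. We choose $\mu_u$ in (1) so that it averages the interpolant over a padded interval around $S_u$. The padding turns any difference between $\max S_u$ and $\max S_v$ into a strict gain. ∎

**Theorem 6.2.** *For each potential below, some instance with $c\ge0$ has a stationary point with $D=0<\mathrm{LP}$:*

*(i) the truncated quadratic $\min((i-j)^2,M)$, for integers $3\le M\le k/2-1$;*

*(ii) the $\ell_1$ distance on a label grid of size at least $2\times2$.*

The proofs are in Appendix D.

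## 7 Exact recovery on stable instances

Let $\beta,\gamma\ge1$. A Potts instance is *$(\beta,\gamma)$-stable* if one labeling $x$ is the unique MAP solution for all weights $w'$ with $w_e/\beta\le w'_e\le\gamma w_e$. Let $Q^x$ be the objective with weight $\gamma w_e$ on the edges cut by $x$ and $w_e/\beta$ on the others. These weights minimize the advantage of $x$ over every competitor at once. So stability is equivalent to $x$ being the unique minimizer of $Q^x$.

**Theorem 7.1 (Fixed points are exact on stable instances).** *Let $k\ge3$, $\beta\ge k-1$ and $\gamma\ge1+2(k-1)/\beta$. On a $(\beta,\gamma)$-stable Potts instance with MAP solution $x$, every stationary point has $S_u=\{x_u\}$ for all $u$, and $D=\mathrm{OPT}$.*

*More generally, suppose that a labeling $x$ of any Potts instance satisfies*
$$Q^x(y)-Q^x(x)\ge\psi\,|\{u:y_u\ne x_u\}|-\zeta\quad\text{for all labelings }y,$$
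*where $\psi>0$. Then at every stationary point, at most $k\zeta/\psi$ nodes have $S_u\ne\{x_u\}$.*

*Proof (sketch).* Draw a list of one or three labels. Move each node to the first listed label in $S_u$, if there is one, and otherwise leave it at $x_u$. The result is a composition of at most three expansion moves of $x$. An edge-by-edge comparison shows that it does not increase $Q^x$ in expectation. ∎

In particular, $(k-1,3)$-stability suffices. Both parameters are needed.

**Theorem 7.2.** *If $\beta<k-1$, or if $\gamma<1+(k-4)/(2\beta)$, then some $(\beta,\gamma)$-stable Potts instance has a stationary point with $D<\mathrm{LP}=\mathrm{OPT}$.*

So although $(2,1)$-stability makes the LP tight, for $k\ge5$ no condition of the form $(\beta,1)$ makes every fixed point exact. Appendix E proves both theorems.

## 8 Conclusion

We classified the pairwise potentials for which every fixed point of convergent message passing solves the local LP. For Potts and truncated linear potentials, fixed points can be suboptimal, but by a factor that does not depend on the graph, and we determined that factor. Sufficient stability removes the loss on Potts instances. Extending the classification to higher-order potentials remains open.

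## A Preliminaries: details

**Fixed points and stationary points.** The following facts are standard (Kolmogorov, 2006; Werner, 2007).

At a fixed point of diffusion, $h_u$ and $h_v$ are, up to constants, the min-marginals of $w_er_e$. At a fixed point of MPLP they are, up to constants, half the min-marginals of $h_u+w_er_e+h_v$. In both cases the sets $S_u=\arg\min h_u$ satisfy Definition 3.2. At a stationary point, a block update of either algorithm keeps each $S_u$ minimal and keeps the tight pairs in $S_u\times S_v$ tight. So $D$ does not change.

TRW-S splits the objective among trees, and its bound is the sum of their minima. Its fixed points satisfy *weak tree agreement*: each tree has a nonempty set of optimal labelings, and these sets have equal projections on shared nodes and edges. The local LP is tight on trees, so each tree can be reparametrized until its optimal labelings minimize each of its terms. Summing over trees gives a stationary point with the same bound, whose sets $S_u$ are the node projections. Conversely, sharing the terms of a stationary point equally among the trees gives weak tree agreement, after which the bound of TRW-S is constant.

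**Proof of Claim 3.3.** Put $f(i)=\min_j(\phi(i,j)-b(j))$. This function is $1$-Lipschitz, and it satisfies $f\ge a$ and $-f\ge b$. For a tight pair,
$$\phi(i,j)=a(i)+b(j)\le f(i)-f(j)\le\phi(i,j).$$
So $f=a$ on $S_u$, $-f=b$ on $S_v$, and tight pairs remain tight. The replacement can only raise $h_u$ outside $S_u$ and $h_v$ outside $S_v$. ∎

**Proof of Claim 3.4.** Moving mass from one label to another at a node changes the edge terms of the LP at a bounded rate, so a finite cost suffices to forbid a label. In (i), $h_u$ equals $\max_{S_u}\sigma_u$ on $S_u$ and is larger elsewhere, which gives the claim.

For (ii), number the edges $1,\dots,|E|$ and let $N=2|E|+1$. Replace each node $u$ by copies $(u,t)$ for $t\in\mathbb Z_N$. Replace the $n$th edge $(u,v)$ by the edges $((u,t),(v,t+n))$. Copy all costs, weights, potentials, messages and sets. The new graph is simple, the point is stationary, and its bound is $ND$.

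Copying an LP solution multiplies its value by $N$. In the other direction, averaging a solution over the copies of each node gives a solution of at most $1/N$ times its value, by convexity. So the LP value is $N\cdot\mathrm{LP}$, and averages of optima are optima. An average is a point mass only if all its terms are that point mass, which gives the uniqueness statement. ∎

By (ii), we may use multigraphs from now on.

## B Classification: details

**Lemma B.1.** *$\Gamma$ is benign if and only if there is a distribution $\mu_S$ on each nonempty $S\subseteq[k]$ with the following property. For every $\phi\in\Gamma$ and every link from $S$ to $T$, some coupling of $\mu_S$ and $\mu_T$ is supported on tight pairs.*

*Proof.* Given such distributions and a stationary point, put $\mu_u=\mu_{S_u}$. By (1), this solution has LP value at most $D$, so $D=\mathrm{LP}$.

For the converse, take one node for each nonempty $S$. Only finitely many triples $(S,T,R)$ occur in which $R$ is the set of tight pairs in $S\times T$ of a link. Add one edge with one such link for each triple, and apply Claim 3.4. If $\Gamma$ is benign, an optimal LP solution has value $D$. It is then supported on minimizers of every $h_u$ and every $r_e$, so its node distributions have the required property. ∎

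### B.1 Sufficiency

Under (A), let $\mu_S$ put mass $1/2$ on each of $\min S$ and $\max S$. Suppose $\phi$ is submodular, so that $r=\phi-a-b\ge0$ is submodular too. Let $i=\min S$ and $j=\min T$, and take tight pairs $(i,j')$ and $(i',j)$ in $S\times T$. Then
$$r(i,j)+r(i',j')\le r(i,j')+r(i',j)=0,$$
so $(i,j)$ is tight. The two maxima are tight in the same way, which gives the coupling. For supermodular $\phi$, reverse the order in the second argument.

Under (B), every $S$ contains two labels, possibly equal, that differ in each bit $\chi_1,\chi_2$ that is nonconstant on $S$. Let $\mu_S$ put mass $1/2$ on each.

Consider a link from $S$ to $T$. For $i\in S$ we have $a(i)=\min_j(\phi(i,j)-b(j))$, so $a(i)-\xi(i)$ depends only on $\chi_m(i)$. Likewise, for $j\in T$, $b(j)-\xi'(j)$ depends only on $\chi_n(j)$. Tightness on $S\times T$ thus depends only on these two bits. If either bit is constant, all pairs in $S\times T$ are tight. Otherwise the tight bit patterns meet every row and column of $\{0,1\}^2$, so they contain a perfect matching. In each case the coupling exists.

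### B.2 Necessity

Let $\Gamma$ be benign and fix the distributions of Lemma B.1. A *difference* is a function
$$d=\phi(\cdot,t)-\phi(\cdot,t')\quad\text{or}\quad d=\phi(t,\cdot)-\phi(t',\cdot),\qquad \phi\in\Gamma,\ t\ne t'.$$
The set of differences is closed under negation.

**Lemma B.2.** *Any three distinct labels contain a middle: a label whose value lies weakly between the other two values under every difference.*

*Proof.* We first show that if the difference $d$ defined by $(t,t')$ is nonconstant on $S$, then

$$\mu_S(\arg\min\nolimits_S d)=\mu_{\{t,t'\}}(t).\tag{2}$$

By symmetry, let $d=\phi(\cdot,t)-\phi(\cdot,t')$. Choose $\tau$ strictly between the two smallest distinct values of $d$ on $S$. Put $b(t)=\tau$ and $b(t')=0$, make $b$ very negative elsewhere, and let $a(i)=\min_j(\phi(i,j)-b(j))$. The labels in $\arg\min_Sd$ are tight only with $t$, and the other labels of $S$ are tight only with $t'$. This is a link from $S$ to $\{t,t'\}$, and its coupling gives (2).

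Now suppose a triple $S$ has no middle. Then each $s\in S$ is the unique minimizer on $S$ of some difference. Applying (2) with that difference to $S$ and to $\{s,s'\}$ gives $\mu_S(s)=\mu_{\{s,s'\}}(s)$ for each other $s'\in S$. Hence $\mu_S(s)+\mu_S(s')=1$ for all three pairs. Summing gives $2=3$, a contradiction. ∎

The rest of the argument parallels Menger's (1928) description of the metric spaces in which every triple is collinear. Labels on which all differences agree can be treated as one label, and we do so. If only one label remains, (A) holds trivially.

Pick one difference for each of the finitely many weak orders that differences induce. Let $\mathrm{dist}(s,s')$ be the sum of $|d(s)-d(s')|$ over these representatives, and let $o,o'$ be a pair at maximum distance. Every other label $s$ is the middle of $\{o,o',s\}$, since otherwise it would lie at a larger distance from $o$ or from $o'$. So each nonconstant difference can be normalized by an affine map to satisfy
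$$d(o)=0,\qquad d(o')=1,\qquad 0\le d\le1.$$

**Case 1: no two normalized differences order a pair of labels strictly oppositely.** Declare $s<s'$ if some normalized difference has $d(s)<d(s')$. This is a total order. Ordering identified labels consecutively, we get an order of $[k]$ in which every difference is monotone. Number the labels accordingly, and for $\phi\in\Gamma$ put
$$\Delta(i,j)=\phi(i+1,j+1)-\phi(i+1,j)-\phi(i,j+1)+\phi(i,j).$$
Since $\phi(i+1,\cdot)-\phi(i,\cdot)$ is monotone, no row of $\Delta$ has entries of both signs. The row sums are the increments of the monotone function $\phi(\cdot,k)-\phi(\cdot,1)$, so no two rows have opposite signs. Thus $\Delta\le0$ or $\Delta\ge0$, which is (A).

**Case 2: $d_1(s)<d_1(s')$ and $d_2(s)>d_2(s')$ for some normalized $d_1,d_2$.** The labels $o,o',s,s'$ are then distinct. In $\{o,s,s'\}$, the label $s'$ is the strict maximizer of $d_1$ and $s$ is the strict maximizer of $d_2$. So the middle is $o$. Similarly, $o'$ is the middle of $\{o',s,s'\}$. Every normalized difference therefore has $(d(s),d(s'))$ equal to $(0,1)$ or $(1,0)$. Call these types 1 and 2.

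Let $z$ be any further label. It is not a middle of both $\{o,s',z\}$ and $\{s,o',z\}$, because that would give $d_2(z)=0$ and $d_2(z)=1$. So one of these triples has a middle $z_0\ne z$. Every type 1 function takes the extreme values $0$ and $1$ on the two labels of that triple other than $z$, so it satisfies $d(z)=d(z_0)$. Hence all type 1 functions equal a single $\{0,1\}$-valued function $\chi_1$. By symmetry, all type 2 functions equal a single such function $\chi_2$.

Write $\chi=(\chi_1,\chi_2)$. All four bit patterns occur, $\chi(o)=0$, and every difference is an affine function of one bit. For $\phi\in\Gamma$, the function
$$\phi(i,j)-\phi(i,o)-\phi(o,j)+\phi(o,o)$$
is linear in $\chi(i)$ and in $\chi(j)$, so it equals $\chi(i)^\top\Lambda\,\chi(j)$ for a $2\times2$ matrix $\Lambda$. Since each difference depends on one bit, $\Lambda v$ has at most one nonzero entry for each of $v=(1,0),(0,1),(1,1)$. So the nonzero entries of $\Lambda$ lie in one row. By symmetry they lie in one column. Thus $\Lambda$ has at most one nonzero entry, which is (B). ∎

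## C Potts model: details

### C.1 The structure of a link

Let $f$ link $S$ to $T$ for the Potts potential. Shift $f$ so that $\min f=0$, which gives $0\le f\le1$. A tight pair with $i\ne j$ has $f(i)=1$ and $f(j)=0$. Hence $f=1$ on $S\setminus T$ and $f=0$ on $T\setminus S$.

Reversing the edge replaces $(S,T,f)$ by $(T,S,1-f)$, so we may assume $s:=|S|\ge t:=|T|$. Put $p=|S\setminus T|$ and $q=|T\setminus S|$. If $S\ne T$, then $p\ge1$, and every positive nonincreasing function $g$ satisfies

$$g(t)\sum_T(1-f)-g(s)\sum_S(1-f)=q\,g(t)+\big(g(t)-g(s)\big)\sum_{S\cap T}(1-f)\ \ge\ \begin{cases}q\,g(t)&q\ge1,\\ g(t)-g(s)&q=0.\end{cases}\tag{3}$$

For $q=0$ we used that a label of $S\setminus T$ has a tight partner in $T=S\cap T$, at which $f=0$.

### C.2 Proof of Theorem 5.1

Let $\mu_u$ be uniform on $S_u$. This is the law of $y_u$. Fix an edge, and put $G_e=\langle f,\mu_u\rangle-\langle f,\mu_v\rangle$. If $S=T$, then $G_e=0$ and $y_u=y_v$. Otherwise $G_e$ is the left side of (3) with $g(n)=1/n$.

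- If $q\ge1$, then $tG_e\ge1\ge\Pr[y_u\ne y_v]$.
- If $q=0$, then $tG_e\ge1-t/s=\Pr[y_u\ne y_v]$.

Since $p\ge1$, we have $t\le k-1$. Using $c\ge0$ and (1),
$$\mathbb E\,Q(y)\le\sum_u\langle c_u,\mu_u\rangle+(k-1)\sum_ew_eG_e\le(k-1)D.$$

For tightness, take a hub $z$ with set $[k]$, and leaves $v_1,\dots,v_k$, where $v_i$ has set $[k]\setminus\{i\}$. For each $j\ne i$, add a unit edge $(z,v_i)$ with $f=1-\mathbb 1_{\{j\}}$. This is a link, because $i$ is tight with $j$ and every label is tight with itself. The total messages are
$$\sigma_z\equiv(k-1)^2,\qquad\sigma_{v_i}=-(k-2)-\mathbb 1_{\{i\}}.$$
Claim 3.4 gives zero cost to all allowed labels, and $D=(k-1)^2-k(k-2)=1$. Label $i$ is forbidden at $v_i$, so the edges to $v_i$ cost at least $(k-1)\mu_z(i)$ in an LP optimum. Hence $\mathrm{LP}\ge k-1$, and the upper bound gives equality. ∎

### C.3 Proof of Proposition 5.2

Let $k=2m$, with labels $1,\dots,m,1',\dots,m'$. Join each of $u_1,\dots,u_m$ to both $v$ and $v'$ by unit edges. Forbid the primed labels at $v$, the unprimed labels at $v'$, and the labels $n,n'$ at $u_n$. All other costs are zero. In an LP optimum, $\mu_v$ and $\mu_{v'}$ have disjoint supports. Each of the $m$ paths between $v$ and $v'$ then costs at least $1$, so $\mathrm{LP}\ge m$.

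Use the order $u_1,\dots,u_m,v,v'$. The monotonic chains of TRW-S are the single edges. Up to additive constants, its update is
$$\delta_{s\to t}(j)=\min_i\Big\{\frac{\hat c_s(i)}{\deg s}-\delta_{t\to s}(i)+\mathbb 1[i\ne j]\Big\},\qquad\hat c_s=c_s+\sum_{t}\delta_{t\to s}.$$
From zero messages, the forward pass gives $\delta_{u_n\to v}=\delta_{u_n\to v'}=\mathbb 1_{\{n,n'\}}$. So $\hat c_v=c_v+1$ and $\hat c_{v'}=c_{v'}+1$. The backward pass gives $\delta_{v\to u_n}=-\mathbb 1_{\{n\}}$ and $\delta_{v'\to u_n}=-\mathbb 1_{\{n'\}}$. These vanish on the allowed labels of $u_n$, so the next forward pass repeats the first, and we have a fixed point.

On allowed labels $i$ at $u_n$ and $j$ at $v$, the objective of the chain $(u_n,v)$ is $1/m+\mathbb 1[i\ne j]-\mathbb 1[j=n]$. Since $i\ne n$, its minimum is $1/m$. The same holds for $(u_n,v')$. The $2m$ chains therefore give the bound $2$. ∎

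## D Truncated potentials: details

### D.1 Upper bound in Theorem 6.1

For $S\subseteq[k]$ and $f:[k]\to\mathbb R$, let $F_S:\mathbb R\to\mathbb R$ interpolate $f|_S$ linearly and be constant beyond the two ends of $S$. Let $I_S=[\min S-3k,\ \max S+3k]$, and let $A_S$ be the average of $F_S$ over $I_S$. All the intervals $I_S$ lie in one interval of length less than $7k$. We have $A_S=\langle f,\mu_S\rangle$ for a distribution $\mu_S$ on $S$ that does not depend on $f$, and $\mu_S(\max S)\ge3/7$.

**Lemma D.1.** *If $f$ links $S$ to $T$, then $A_S-A_T\ge\dfrac{M^2}{49k^2}\,|\max S-\max T|$.*

*Proof.* Shift $f$ so that $\min f=0$. Then $F_S$ and $F_T$ are $1$-Lipschitz on $\mathbb R$ with values in $[0,M]$. Each tight pair $(i,j)$ is either *near*, with $f(i)-f(j)=|i-j|$, or *far*, with $f(i)=M$ and $f(j)=0$. For a tight pair in $S\times T$, both cases give $F_S(j)\ge f(j)$ and $F_T(i)\le f(i)$. So $F_S\ge F_T$ on $S\cup T$. This set contains all breakpoints, so $F_S\ge F_T$ everywhere.

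The definition of the averages gives

$$|I_S\cup I_T|\,(A_S-A_T)=\int_{I_S\cap I_T}(F_S-F_T)+\int_{I_S\setminus I_T}(F_S-A_T)+\int_{I_T\setminus I_S}(A_S-F_T).\tag{4}$$

The interval $[1,k]$ lies in $I_S\cap I_T$, so its contribution to the right side is nonnegative. Let $B$ be the contribution of $(k,\infty)$, and write $p=\max S$ and $q=\max T$. We claim that $B\ge|p-q|M^2/(7k)$.

The substitution $(S,T,f)\to(T,S,M-f)$ preserves links and $B$, so assume $p\ge q$. Then
$$B=(q+2k)\big(f(p)-f(q)\big)+(p-q)\big(f(p)-A_T\big),$$
and $f(p)-f(q)=F_S(k)-F_T(k)\ge0$. Let $j\in T$ be a tight partner of $p$, so that $j\le q\le p$.

- If $(p,j)$ is near, then $f(q)\le f(j)+q-j=f(p)-(p-q)$. Hence $B\ge(p-q)(2k-M)\ge(p-q)k$.
- If $(p,j)$ is far, then $f(p)-F_T(z)\ge(M-|z-j|)_+$ for all $z$. The right side has integral $M^2$ over $I_T$, so $f(p)-A_T\ge M^2/(7k)$.

The claim holds in both cases. Reflecting the labels shows that $(-\infty,1)$ also contributes a nonnegative amount. The lemma follows from (4) and $|I_S\cup I_T|\le7k$. ∎

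Now put $\mu_u=\mu_{S_u}$. Since $c\ge0$, we have $c_u(y_u)\le\frac73\langle c_u,\mu_u\rangle$. By the lemma, $\phi(y_u,y_v)\le49(k/M)^2\langle f_e,\mu_u-\mu_v\rangle$. Summing and applying (1) gives $Q(y)\le49(k/M)^2D$. ∎

### D.2 Lower bound in Theorem 6.1

Let $n=\lfloor k/3\rfloor$ and $K=\{n,\dots,k-n+1\}$, so that $|K|\ge n$. For $1\le l\le n$ and $k-n+1\le r\le k$, take a node $u_{l,r}$ with set $\{l,\dots,r\}\supseteq K$. We add two kinds of edges.

*Grid edges.* Join $u_{l,r}$ to each of $u_{l+1,r}$ and $u_{l,r-1}$ that exists, by one unit edge for every $m\in K$. This edge carries $f(i)=\phi(i,m)-M$. It is a link, because every label is tight with $m$ and with itself.

*Leaf edges.* For each $m$ with $l<m<r$, attach to $u_{l,r}$ a new leaf with set $\{l,\dots,r\}\setminus\{m\}$. Use two edges of weight $|K|/2$, carrying $f(i)=\pm\operatorname{sign}(i-m)$. These functions are $1$-Lipschitz for $\phi$ because $M\ge2$. The label $m$ is tight with $m\mp1$, so both are links. Their messages cancel.

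Apply Claim 3.4. The function $\Phi(i)=\sum_{m\in K}(M-|i-m|)_+$ takes values in $[0,M^2]$. At a grid node, $\sigma_u$ equals $\Phi$ times the number of its grid in-neighbors minus the number of its grid out-neighbors. That number is at most $\mathbb 1[l=n]+\mathbb 1[r=k-n+1]$. Hence $D\le2nM^2$.

Consider an LP optimum and one of the $(n-1)^2$ nodes $u=u_{l,r}$ with two grid out-neighbors. Each label $i\in\{l,\dots,r\}$ is forbidden at its own out-neighbor of $u$: a grid node if $i\in\{l,r\}$, and a leaf otherwise. The edges to that neighbor have total weight $|K|$, so they cost at least $|K|\mu_u(i)$. The edges leaving $u$ thus cost at least $|K|$ in total. Therefore $\mathrm{LP}\ge n(n-1)^2$, and $\rho\ge(n-1)^2/(2M^2)$. ∎

### D.3 Proof of Theorem 6.2

(i) Take a hub with set $[k]$ and a leaf with set $T=\{1,\dots,k-1\}$. Join them by a unit edge carrying $(f,-f)$, where $f(i)=\min(|i-M-1|,M)$. We have $f(i)-f(j)\le\phi(i,j)$, and $f(1)=f(k-1)=f(k)=M$ because $k\ge2M+2$. The label $k$ is tight with $M+1$, so this is a link.

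For each $2\le m\le k-2$, add a loop of weight $M+1$ at the leaf, carrying
$$(a(i),b(i))=\begin{cases}(0,0)&i<m,\\(1,-2)&i=m,\\(3,-3)&i>m.\end{cases}$$
Since $M\ge3$, we have $a(i)+b(j)\le\phi(i,j)$. The pairs $(m,m-1)$, $(m+1,m)$, and $(i,i)$ for $i\ne m$ are tight, so this links $T$ to itself. It adds $-(M+1)\mathbb 1_{\{m\}}$ to the leaf's total message. That total is therefore $-M$ at $1$ and $k-1$, and at most $-M-1$ on the rest of $T$.

Add a second leaf that is the mirror image of the first under $i\mapsto k+1-i$. The hub's total message has maximum $2M$. Claim 3.4 gives $D=2M-M-M=0$. The labels of cost zero at the two leaves are $\{1,k-1\}$ and $\{2,k\}$, which are disjoint. A solution of value zero would need the same distribution at all three nodes, so $\mathrm{LP}>0$.

(ii) Name the labels of one unit square $00,01,10,11$, and give this set to a hub. Join the hub to a leaf with set $\{00,11\}$ by two unit edges carrying $f(i)=\pm(i_1+i_2)$. Join it to a leaf with set $\{01,10\}$ by two unit edges carrying $f(i)=\pm(i_1-i_2)$. All four are links and the messages cancel, so Claim 3.4 gives $D=0$. The leaves have disjoint allowed sets, so $\mathrm{LP}>0$. ∎

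## E Stable instances: details

### E.1 A random move

Let $\omega=(k-1)/\beta\le1$. With probability $\omega$, let $R$ be a uniformly random list of three distinct labels. Otherwise let $R$ consist of one uniformly random label. Let $y_u$ be the first entry of $R$ that lies in $S_u$, and let $y_u=x_u$ if there is none.

For a set of size $s=k-m$, each of its elements is the first entry of $R$ in that set with probability
$$g(s)=\frac1k\Big[1+\omega\Big(\frac m{k-1}+\frac{m(m-1)}{(k-1)(k-2)}\Big)\Big].$$
The function $g$ is nonincreasing, and $1/k\le g(s)\le(1+2\omega)/k\le\gamma/k$. The product $s\,g(s)$ is the probability that $R$ meets the set, so it is nondecreasing. Since $k\,g(s)\le1+2m/(k-1)$, we also have
$$g(s-1)-g(s)=\frac1{k\beta}\Big(1+\frac{2m}{k-2}\Big)\ge\frac{g(s)}\beta.$$
Summing these inequalities gives

$$g(t)\ge\Big(1+\frac{s-t}\beta\Big)g(s)\qquad\text{for }1\le t\le s\le k.\tag{5}$$

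**Lemma E.1.** *For $\beta,\gamma$ as in Theorem 7.1, every labeling $x$ and every stationary point satisfy $\mathbb E\,Q^x(y)\le Q^x(x)$.*

*Proof.* Either $y_u=x_u$ or $y_u$ minimizes $h_u$, so $h_u(y_u)\le h_u(x_u)$. Summing over $u$ and taking expectations,

$$\mathbb E\sum_u\big(c_u(y_u)-c_u(x_u)\big)\le-\sum_ew_eG_e,\tag{6}$$

where, in the notation of Appendix C.1,
$$G_e=g(s)\sum_{i\in S}\big(f(i)-f(x_u)\big)-g(t)\sum_{j\in T}\big(f(j)-f(x_v)\big).$$
Reversing the edge does not change $G_e$, so again assume $s\ge t$.

*Edges with $x_u=x_v$.* We show that $\Pr[y_u\ne y_v]\le\beta G_e$. If $S=T$, both sides are zero, so let $S\neq T$. The coefficient of $f(x_u)=f(x_v)$ in $G_e$ is $t\,g(t)-s\,g(s)\le0$. Replacing this value by $1$ shows that $G_e$ is at least the left side of (3).

The event $y_u\ne y_v$ requires $R$ to meet $S\cup T$, with its first such entry outside $S\cap T$. Hence
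$$\Pr[y_u\ne y_v]\le(p+q)\,g(t+p).$$
If $q=0$, then $s=t+p$, and (3) and (5) give $\beta G_e\ge p\,g(t+p)$. If $q\ge1$, they give
$$\beta G_e\ge q(\beta+p)\,g(t+p)\ge(p+q)\,g(t+p).$$

*Edges with $x_u\ne x_v$.* Since $0\le f\le1$,
$$-G_e\le g(s)\sum_S(1-f)+g(t)\sum_Tf=\sum_{S\cap T}\big(g(s)(1-f)+g(t)f\big)\le\frac{\gamma\,|S\cap T|}k.$$
If the first entry of $R$ lies in $S\cap T$, then $y_u=y_v$. Hence $-G_e\le\gamma\Pr[y_u=y_v]$.

The expected change in the edge part of $Q^x$ is
$$\sum_{x_u=x_v}\frac{w_e}\beta\Pr[y_u\ne y_v]-\sum_{x_u\ne x_v}\gamma w_e\Pr[y_u=y_v]\le\sum_ew_eG_e.$$
Adding (6) proves the lemma. ∎

### E.2 Proof of Theorem 7.1

If $S_u\ne\{x_u\}$, then $\Pr[y_u\ne x_u]\ge1/k$. On a stable instance, $x$ is the unique minimizer of $Q^x$, so Lemma E.1 forces $y=x$ almost surely. Thus $S_u=\{x_u\}$ for all $u$. Each pair $(x_u,x_v)$ is then tight, and (1) gives $D=Q(x)$.

Under the margin assumption, take expectations and apply Lemma E.1 to get
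$$0\ge\frac\psi k\,\big|\{u:S_u\ne\{x_u\}\}\big|-\zeta.\qquad∎$$

### E.3 Proof of Theorem 7.2

In each construction we show that a labeling $x$ is the unique optimum of the LP with the weights of $Q^x$. This implies stability, and it survives the lift of Claim 3.4(ii). It also gives $\mathrm{LP}=\mathrm{OPT}=Q(x)$, because restoring the original weights can only increase the excess of an LP solution over $x$.

**The case $\beta<k-1$.** Take the star of Appendix C.2, and let $W=(k-1)/\beta$. Instead of forbidding label $1$ at $v_1$, give it a cost $\lambda\in(1,W)$. Since $\lambda>1$, the point remains stationary, with $D=1$. The labeling $x\equiv1$ cuts no edge and costs $\lambda$. A solution of the perturbed LP that avoids forbidden labels costs at least
$$\lambda\mu_{v_1}(1)+W\,|\mu_z(1)-\mu_{v_1}(1)|+W\sum_{i\ne1}\mu_z(i)\ \ge\ \lambda\mu_z(1)+W\big(1-\mu_z(1)\big)\ \ge\ \lambda.$$
A cost of $\lambda$ requires $\mu_z(1)=\mu_{v_1}(1)=1$, and it then requires every other leaf to agree with the hub. So $x$ is the unique optimum, and $D<Q(x)$.

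**The case $\gamma<1+(k-4)/(2\beta)$.** Here $k\ge5$. Split the labels into $\ell_1$, $\ell_2$ and a set $A$ of size $m=k-2$. For $n\in\{1,2\}$, take a hub $z_n$ with set $A$, and a leaf $v_{n,P}$ with set $P$ for each two-element $P\subset A$. For each $j\in P$, add two unit edges:
$$(z_n,v_{n,P})\ \text{ with } f=1-\mathbb 1_{\{j\}},\qquad(z_{3-n},v_{n,P})\ \text{ with } f=1-\mathbb 1_{\{j,\ell_n\}}.$$
Both are links, because the labels in $A\setminus P$ are tight with $j$.

The leaf $v_{n,P}$ has cost zero on $P\cup\{\ell_n\}$. The hub $z_n$ has cost zero on $\ell_n$ and cost $2(m-1)-\eta$ on $A$, for a small $\eta>0$. All other labels are forbidden. Let $x$ give the label $\ell_n$ to $z_n$ and to every $v_{n,P}$.

At the leaf $v_{n,P}$, the function $h$ is constant on $P\cup\{\ell_n\}$. At the hub $z_n$, it is constant on $A$ and larger by $\eta$ at $\ell_n$. So the point is stationary. Every pair $(x_u,x_v)$ is tight, so $Q(x)=\sum_uh_u(x_u)=D+2\eta$.

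In an optimum of the perturbed LP, the four edges at $v_{n,P}$ cost at least
$$\frac2\beta\,\mu_{z_n}(A\setminus P)+2\gamma\big(1-\mu_{z_{3-n}}(P)\big),$$
while $x$ pays $2\gamma$ for them. Each label of $A$ lies in $m-1$ pairs and outside $\binom{m-1}2$ pairs. The total excess over $x$ is therefore at least
$$\big(\mu_{z_1}(A)+\mu_{z_2}(A)\big)\Big[2(m-1)\Big(1+\frac{k-4}{2\beta}-\gamma\Big)-\eta\Big].$$
The bracket is positive for small $\eta$, so an optimum agrees with $x$ at both hubs. The edges from a leaf to the opposite hub then cost $2\gamma$ whatever the leaf does, and the edges to its own hub force it to agree with $x$. Hence $x$ is the unique optimum, and $D<Q(x)$. ∎
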